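# The Price of Learner-Agnostic Domain Adaptation in Norm-Constrained Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when domain adaptation can be done by a pre-processing step that works for every supervised learner. We ask that the step turn the available data into examples close in total variation to an i.i.d. labeled target sample. The model is linear regression with Gaussian noise, a true hypothesis in the unit ball of a norm on $\mathbb R^d$, and features in the dual unit ball. The *price* of a norm is the worst-case factor by which the number of examples that can be produced falls short of the effective sample size. We show that it is governed by the Banach–Mazur distance $\gamma$ from the norm to a Euclidean one. The price is always $O(\gamma^2)$ and $\Omega(\gamma^{2/3}/\log^3(2d))$. If the feature space may be augmented with arbitrarily many blocks, it is $\gamma^2$ up to a factor $O(\log 2\gamma)$. Under augmentation, therefore, the price stays bounded exactly for regularizers within a constant factor of a quadratic one, such as those of EASYADAPT and EA++. We also determine the price of every sign- and permutation-invariant norm up to logarithmic factors. For the Lasso it is about $\sqrt d$.

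## 1 Introduction

EASYADAPT (EA) [1] performs domain adaptation by augmenting the feature space. Daumé III, Kumar and Saha [2] extended it to EA++, which also makes the source and target hypotheses agree on unlabeled target data. Both methods are attractive because they are pre-processing steps, so the user keeps the supervised learner of their choice. The theory in [2], however, covers learners with a quadratic regularizer and compares them through Rademacher complexity. It leaves open how much of the value of source data can be handed to an *arbitrary* learner, and whether the quadratic form matters. This paper answers both questions for well-specified Gaussian regression over a norm ball. For quadratic regularizers, a constant fraction of the value can always be handed over. For regularizers far from quadratic, there are problems on which no pre-processing can do so.

Turning one statistical experiment into another goes back to Blackwell [3] and Le Cam [4]. For Gaussian linear models with fixed designs and an unrestricted parameter, exact conversion is possible if and only if the Gram matrices are ordered [5]. Approximate conversions underlie asymptotic equivalence [6], sample amplification [7] and reductions between noise models [8]. In domain adaptation, labels have been sampled from nearest neighbors for downstream use [9], and Le Cam deficiency has been proposed as a criterion for transfer [10]. Banach space geometry is known to govern the rates of online convex learning [11]. To our knowledge, it has not been linked to sample conversion.

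The closest results are those of Wang [12] and Weill and Wang [13]. They define an effective sample size for kernel classes under covariate shift. They show that a particular estimator attains, up to logarithms, the risk bound associated with that many target labels. We extend their quantity to any norm and ask whether that many target examples can actually be produced. Our lower bounds hold against all procedures, including those that know the target marginal, choose their own inputs and have unlimited computing time.

## 2 Background

### 2.1 Problem Setup and Notations

Let $V=(\mathbb R^d,\|\cdot\|)$ be a normed space with unit ball $K$ and dual unit ball $K^\circ$. The true hypothesis is an unknown $\theta\in K$. Inputs are identified with their feature vectors, and the label of $x$ is $\langle\theta,x\rangle$ plus independent $N(0,1)$ noise.

The labeled inputs, from any number of domains, are the rows of a fixed matrix $X$. Their labels form the vector $y$. Target inputs are drawn from a distribution $Q$ on $K^\circ$. Write $S=X^\top X$ and $T=\mathbb E_Q\,xx^\top$, and assume $T\ne0$. The *effective sample size* is

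$$m^*=\min_{f:\,f^\top Tf>0}\frac{f^\top Sf+\|f\|^2}{f^\top Tf}\ \ge 1. \tag{2.1}$$

For a Euclidean norm this is essentially the quantity of [12, 13].

Let $\gamma(V)$ be the Banach–Mazur distance from $V$ to Euclidean space. It is the least $\gamma$ for which some Euclidean norm $|\cdot|$ satisfies $\|f\|\le|f|\le\gamma\|f\|$ for all $f$. We put $\ell=1+\log_2d$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Feature Augmentation

EA uses hypotheses $\theta=(g_c,g_s,g_t)$. It maps a source input to $(x,x,0)$ and a target input to $(x,0,x)$, so the two predictors are $h_s=g_c+g_s$ and $h_t=g_c+g_t$. For a fixed unlabeled set $U_t$, the regularizer of EA++ is

$$\|\theta\|^2=\lambda\big(|g_c|^2+|g_s|^2+|g_t|^2\big)+\lambda_u\sum_{x\in U_t}\langle h_s-h_t,x\rangle^2,\qquad\lambda>0, \tag{2.2}$$

and EA is the case $\lambda_u=0$. Both have $\gamma=1$.

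The block structure makes sense for any base norm. We write $V^{\oplus b}$ for the space of tuples $(g_1,\dots,g_b)$ with squared norm $\sum_i\|g_i\|^2$. Clearly $\gamma(V^{\oplus b})\le\gamma(V)$.

## 3 RELABEL: Conversion Using Unlabeled Data

### 3.1 Motivation

A *converter* is a randomized procedure that receives $y$ and outputs $m$ labeled examples. It may depend on $V$, $X$ and $Q$. It has *error at most $\epsilon$* if, for every $\theta\in K$, its output is within total variation $\epsilon$ of $m$ i.i.d. labeled target examples. Equivalently, using the output in place of a real sample changes the expected value of any $[0,1]$-valued loss of any learner by at most $\epsilon$.

Labeling target inputs with a fitted model plus independent noise leaves the labels correlated, since they share the model's estimation error. As in [5], one can add noise whose covariance complements that error. This requires the error to have variance at most one in every direction. We enforce the requirement with a regularizer built from unlabeled data.

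### 3.2 The Converter

Fix a Euclidean norm $|\cdot|\ge\|\cdot\|$ and work in orthonormal coordinates for it. Then $|x|\le1$ on $K^\circ$. Fix $r\ge1$ and a finite set $\mathcal N\subset K$ such that every point of $K$ is within Euclidean distance $r$ of $\mathcal N$. Put

$$X_0=X/\sqrt2,\qquad S_0=S/2,\qquad A=S_0+I.$$

1. **Split.** Draw $g\sim N(0,I)$ and set $y^\pm=(y\pm g)/\sqrt2$. These are independent $N(X_0\theta,I)$ vectors.
2. **Center.** Choose $\theta_0\in\mathcal N$ to minimize $|(I+X_0X_0^\top)^{-1/2}(y^--X_0\theta_0)|$.
3. **Regularize.** Let the rows of $\Psi$ be $m$ unlabeled target inputs, and let $G=\Psi^\top\Psi$. From $u$ further unlabeled inputs form $\hat G=\frac mu\sum_i x_i'x_i'^\top$. Solve $AZ+ZA=G-\hat G$ for the symmetric matrix $Z$, and set $\Delta=2ZAZ$.
4. **Label.** Let $L=\Psi(A+\Delta)^{-1}X_0^\top$. Output the rows of $\Psi$ with labels
$$\Psi\theta_0+L(y^+-X_0\theta_0)+N(0,\,I-LL^\top).$$

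If $\hat G\not\preceq A/2$, the procedure *fails* and outputs arbitrary labels. Centering at a preliminary estimate is a standard device in asymptotic equivalence [6].

### 3.3 Implementation

Step 4 is well defined unless the procedure fails. Indeed, $(I-2Z)A(I-2Z)\succeq0$ gives $G-\hat G\preceq A/2+\Delta$. Hence

$$G\preceq A+\Delta,\qquad LL^\top\preceq\Psi(A+\Delta)^{-1}\Psi^\top\preceq I. \tag{3.1}$$

RELABEL sees $Q$ only through unlabeled samples. When $\mathcal N=\{0\}$, it consists of a Lyapunov equation, a ridge regression and Gaussian sampling. It then runs in polynomial time, given the Euclidean norm. With a general net, Step 2 may take exponential time.

## 4 Conversion Bounds

We first define the price of a norm. Next, Theorems 4.1 and 4.2 bound the convertible sample size on every instance. Lemma 4.3 then gives a general obstruction to conversion. Finally, Theorems 4.4 and 4.5 find this obstruction in norms that are far from Euclidean.

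### 4.1 Define the Price of a Norm

Let $m^\circ$ be the largest $m\ge0$ for which some converter has error at most $1/4$. The *price* of $V$ is

$$\Gamma(V)=\sup_{X,Q}\ \frac{m^*}{1+m^\circ},$$

where the rows of $X$ and the support of $Q$ lie in $K^\circ$.

Let $\kappa(V)$ be the infimum of $r^2+\log|\mathcal N|$ over the choices in Section 3.2. Taking $\mathcal N=\{0\}$ shows that $\kappa(V)\le\gamma(V)^2$.

### 4.2 Relate the Convertible and Effective Sample Sizes

**Theorem 4.1.** *On every instance, $m^\circ\le216\,m^*$. In particular, $\Gamma(V)\ge1/217$.*

*Proof.* Scale a minimizer $f$ of (2.1) so that $f^\top Sf+\|f\|^2=1/4$. Both $0$ and $f$ lie in $K$, and the corresponding laws of $y$ are within total variation $|Xf|/\sqrt{2\pi}\le0.2$. If a converter has error at most $1/4$, the two laws of a real target sample are therefore within $0.7$.

Put $v=mf^\top Tf=m/(4m^*)$. On a real sample, the statistic $\sum_jy_j\langle f,x_j\rangle$ has mean $0$ or $v$, and variance at most $2v$. By Chebyshev's inequality the two laws are at least $1-16/v$ apart. Hence $v\le54$. ∎

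**Theorem 4.2.** *Let $0<\epsilon<1/2$ and $u=\lceil2m\log_2(2d/\epsilon)\rceil$. RELABEL has error at most $\epsilon$ whenever*

$$m\le \frac{c\,\epsilon^2m^*}{r^2+\log|\mathcal N|}.$$

*Consequently $\Gamma(V)\le C\kappa(V)\le C\gamma(V)^2$.*

*Proof.* Given in Appendix A. ∎

For a quadratic regularizer, the two theorems determine $1+m^\circ$ up to absolute constants on every instance. No overlap between source and target inputs is needed.

### 4.3 Relate the Price to Random Sparse Hypotheses

Call a random vector $a\in\{0,\pm1\}^D$ *$k$-sparse*, for real $0<k\le D$, if its entries are independent, symmetric, and nonzero with probability $k/D$. Such priors are classical in minimax estimation [14].

**Lemma 4.3.** *Let $x_1,\dots,x_D\in K^\circ$, and let $H$ be a $D\times D$ matrix with $\|H\|_{\rm op}\le\alpha\le1$ and $\|H\|_F^2\ge\alpha^2D/36$. Let $a$ be $k$-sparse. Suppose that with probability at least $0.9$, some $\theta\in K$ satisfies $\langle\theta,x_j\rangle=(Ha)_j$ for all $j$. Then*

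$$\Gamma(V)\ge \frac{c\,k\alpha^2}{\log(2+k)}.$$

*Proof.* Given in Appendix B. ∎

The hard instance has $S=nT$ for some $n$. Its source data thus separate any two hypotheses by the same Kullback–Leibler divergence as $n$ target examples. But this information is spread over too many directions. Synthetic labels cannot correlate with the true hypothesis as strongly as real labels do.

### 4.4 Bound the Price by the Distance to Euclidean Space

#### 4.4.1 Augmented spaces

**Theorem 4.4.** *For every finite-dimensional normed space $V$,*

$$\frac{c\,\gamma(V)^2}{\log(2\gamma(V))}\ \le\ \sup_{b\ge1}\Gamma(V^{\oplus b})\ \le\ C\gamma(V)^2 .$$

*Proof.* The upper bound follows from Theorem 4.2. The lower bound is proved in Appendix C. ∎

Neither bound involves the dimension. So a family of norms has uniformly bounded price under augmentation **if and only if** its members are uniformly equivalent to Euclidean norms. The lower bound uses a large number of blocks, depending on $V$, and inputs that are active in several blocks. Passing to $\ell_2$-sums to remove a dependence on dimension is an idea from the theory of weak Hilbert spaces [15].

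#### 4.4.2 A single block

**Theorem 4.5.** *Every $d$-dimensional normed space satisfies $\Gamma(V)\ge c\,\gamma(V)^{2/3}/\ell^3$.*

*Proof.* Given in Appendix D. ∎

Even without augmentation, the price is therefore polylogarithmic in $d$ exactly when $\gamma(V)$ is. The $\ell_1$ example below shows that the exponent $2/3$ cannot be raised above $1$.

## 5 Examples

**EA and EA++.** Take the norm (2.2), labeled sets $L_s,L_t$, and target inputs with $|x|^2\le\lambda/2$, so that their features lie in $K^\circ$. By Theorems 4.1 and 4.2, $1+m^\circ$ is within absolute constants of

$$m^*=\min_\theta\frac{\sum_{L_s}\langle h_s,x\rangle^2+\sum_{L_t}\langle h_t,x\rangle^2+\lambda_u\sum_{U_t}\langle h_s-h_t,x\rangle^2+\lambda|\theta|^2}{h_t^\top\Sigma_t h_t},$$

where $\Sigma_t$ is the target second-moment matrix in the original space.

For EA, setting $g_c=g_s=0$ bounds $m^*$ by a quantity that does not depend on the source sample. For EA++, suppose that $\sum_{L_s}xx^\top$, $\sum_{L_t}xx^\top$ and $\lambda_u\sum_{U_t}xx^\top$ dominate $n_s\Sigma_t$, $n_t\Sigma_t$ and $n_u\Sigma_t$ respectively. Minimizing over $h_s$ gives

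$$m^*\ge n_t+\frac{n_sn_u}{n_s+n_u}.$$

This measures, in target labels usable by any learner, the value of the agreement assumption when it holds.

**Symmetric regularizers.** Call a norm *symmetric* if it is invariant under sign changes and permutations of coordinates. Rescaling a norm does not change its price, so we may assume $\max_{|f|=1}\|f\|=1$ for the standard Euclidean norm.

**Theorem 5.1.** *For a symmetric norm so normalized, let $\rho=\max_{\theta\in K}\sum_i\min(1,\theta_i^2)$. Then*

$$c\rho/\ell^4\le\Gamma(V)\le C\rho\,\ell .$$

*Proof.* Let $\varphi(j)$ be the norm of a vector with $j$ ones and all other entries zero. The normalization gives $\rho\ge1$ and $\varphi(1)\ge d^{-1/2}$.

For the upper bound, round each coordinate of $\theta\in K$ toward zero to an integer. The result lies in $K$ and is within distance $\sqrt\rho$ of $\theta$. It has at most $\rho$ nonzero entries, each of size at most $\sqrt d$. There are at most $(1+2d^{3/2})^\rho$ such vectors, so $\kappa(V)\le C\rho\ell$.

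For the lower bound, take $f_1\ge f_2\ge\dots\ge0$ with $|f|=\|f\|=1$. Splitting the coordinates into dyadic blocks gives
$$1\le\sum_sf_{2^s}\varphi(2^s)\le\sum_s2^{-s/2}\varphi(2^s).$$
So some power of two $j\le d$ has $1/\ell\le\varphi(j)/\sqrt j\le1$. Applying the same splitting to a maximizer of $\rho$ gives a power of two $k_0\le d$ and a level $t\le1$ with $k_0t^2\ge\rho/\ell$ and $t\varphi(k_0)\le1$.

Let $D$ be the largest power of two not exceeding $d$. Form a $D\times D$ block-diagonal matrix of $j\times j$ Hadamard blocks with entries $\pm\varphi(j)/j$. Its rows, padded with zeros, lie in $K^\circ$, because averaging over permutations gives $\|f\|\ge\frac{\varphi(j)}j\sum_{i\le j}|f_i|$ for every $f$. If $a$ is $(k_0/10)$-sparse, then $ta\in K$ with probability at least $0.9$. Apply Lemma 4.3 with $\alpha=t\varphi(j)/\sqrt j$. ∎

For the $\ell_p$ norms, up to logarithmic factors, this gives

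$$\Gamma(\ell_p^d)\approx\begin{cases}d^{\,1-p/2},&1\le p\le2,\\ d^{\,1-2/p},&2\le p\le\infty.\end{cases}$$

The worst-case Rademacher complexities of the $\ell_1$ and $\ell_2$ classes agree up to a factor $O(\sqrt{\log 2d})$. Their prices are about $\sqrt d=\gamma(\ell_1^d)$ and $1$. Rademacher complexity therefore does not determine the price.

## 6 Conclusions

In well-specified Gaussian regression with dual-bounded features, the worst-case cost of learner-agnostic adaptation is governed by the distance of the regularizer from a quadratic one. For the classes of EA and EA++, a constant fraction of the effective sample size can be given to any learner. Under arbitrary augmentation, only nearly quadratic regularizers have this property. Three questions remain open: the best exponent in Theorem 4.5, the logarithmic gap in Theorem 4.4, and the corresponding characterization for binary labels.

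## Appendix A: Proof of Theorem 4.2

Put $\eta=2m/m^*$. By the choice of $c$, we have $\eta\le1/(4e)$. By (2.1), every $f$ satisfies

$$m f^\top Tf\le\eta\big(f^\top S_0f+\|f\|^2\big)\le\eta f^\top Af. \tag{A.1}$$

**Failure is rare.** We use the matrix Chernoff bound [16]. Suppose independent positive semidefinite $d\times d$ matrices each have norm at most $B$, and their sum has an expectation of norm $\mu$. Then the sum has norm at least $t\ge e\mu$ with probability at most $d(e\mu/t)^{t/B}$.

Apply this to $A^{-1/2}\hat GA^{-1/2}$, with $B=m/u$, $\mu\le\eta$ and $t=1/2$. The failure probability is at most $d\,2^{-u/(2m)}\le\epsilon/2$.

**The added regularizer is small on average.** We claim that

$$\mathbb E\Delta\preceq2\eta I. \tag{A.2}$$

Diagonalize $A$, with eigenvalues $s_i$. The solution of $AZ_x+Z_xA=xx^\top$ has entries $x_ix_j/(s_i+s_j)$. For fixed $f$, set

$$\psi(s)=\sum_j\frac{\sqrt s}{s+s_j}\,x_jf_j .$$

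Since $|x|\le1$ and $\psi$ vanishes at $0$ and $\infty$,

$$|A^{1/2}Z_xf|^2=\sum_ix_i^2\psi(s_i)^2\le\sup_s\psi(s)^2\le\int_0^\infty|\psi(s)|\,|s\psi'(s)|\,\frac{ds}s .$$

By (A.1),

$$m\int_0^\infty\mathbb E\psi(s)^2\,\frac{ds}s\le\eta\sum_jf_j^2\int_0^\infty\frac{s_j\,ds}{(s+s_j)^2}=\eta|f|^2 .$$

Passing from $\psi$ to $s\psi'$ multiplies the $j$th term by $\frac12-\frac s{s+s_j}\in[-\frac12,\frac12]$. The corresponding integral for $s\psi'$ is thus at most $\eta|f|^2/4$. Cauchy–Schwarz gives $m\,\mathbb E|A^{1/2}Z_xf|^2\le\eta|f|^2/2$.

The matrix $Z$ is a sum of independent centered copies of $Z_x$, of which $m$ have weight $1$ and $u\ge m$ have weight $-m/u$. Therefore $\mathbb E|A^{1/2}Zf|^2\le\eta|f|^2$, which proves (A.2).

**The center is accurate.** Let $W=S_0A^{-1}\preceq I$ and $|f|_W^2=f^\top Wf$. Note that $|f|_W=|(I+X_0X_0^\top)^{-1/2}X_0f|$. So Step 2 is least squares in this seminorm, with Gaussian noise of covariance at most $I$.

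Let $\theta_1\in\mathcal N$ be within distance $r$ of $\theta$. Comparing the objective at $\theta_0$ and $\theta_1$ gives $|\theta_0-\theta_1|_W\le2r+2\xi$. Here $\xi$ is the largest absolute value of at most $|\mathcal N|$ centered Gaussians of variance at most one. Thus $f=\theta-\theta_0$ satisfies

$$\|f\|\le2,\qquad \mathbb E|f|_W^2\le C(r^2+\log|\mathcal N|). \tag{A.3}$$

**The labels have nearly the right law.** Condition on $\theta_0$ and on unlabeled data for which the procedure does not fail. The labels then have law $N(\Psi\theta-z,I)$, where

$$z=\Psi f-\Psi(A+\Delta)^{-1}S_0f=\Psi(f-Wf)+\Psi(A+\Delta)^{-1}\Delta Wf .$$

The vector $f$ is independent of the unlabeled data, so we first average over those data.

For the first term, use $f-Wf=A^{-1}f$, $A^{-1}S_0A^{-1}\preceq W$ and $\|Wf\|\le|Wf|\le|f|_W$. Then (A.1) gives

$$\mathbb E|\Psi(f-Wf)|^2\le\eta\big(|f|_W^2+(2+|f|_W)^2\big).$$

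By (3.1), the squared length of the second term is at most

$$(Wf)^\top\Delta(A+\Delta)^{-1}\Delta(Wf)\le(Wf)^\top\Delta(Wf).$$

By (A.2), the right side has mean at most $2\eta|f|_W^2$.

Together with (A.3), these bounds give $\mathbb E[|z|^2;\text{ no failure}]\le C\eta(r^2+\log|\mathcal N|)$. Two Gaussians with identity covariance whose means differ by $z$ are within total variation $|z|/2$. The error is therefore at most

$$\epsilon/2+C\sqrt{\eta(r^2+\log|\mathcal N|)}\le\epsilon .\qquad∎$$

## Appendix B: Proof of Lemma 4.3

Put $R=k\alpha^2$, $p=k/D$ and $v=R/D=p\alpha^2\le1$. We use a large absolute constant $C_1$ and a small one $c_1$. Since $\Gamma(V)\ge1/217$, we may assume that $R$, and hence $k$, exceeds any constant depending on these. Set

$$m=\lceil C_1/v\rceil\le 2C_1D/R\le D,\qquad \beta^2=c_1/\log k .$$

Let $Q$ be uniform on $x_1,\dots,x_D$, and let the labeled inputs be $\beta x_1,\dots,\beta x_D$. Then $S=\beta^2DT$, so $m^*\ge\beta^2D$. We show that no converter produces $m$ examples with error at most $1/4$. Since surplus examples can be discarded, this gives $1+m^\circ\le m$ and proves the lemma.

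For a labeled sample of size $m$, let $\zeta_j$ be the sum of the labels attached to $x_j$. Other inputs are ignored. If several $x_j$ coincide, each matching example is assigned to one of them uniformly at random. The vector $\zeta$ has at most $m$ nonzero entries. With $f=Ha$, define the event

$$\mathcal A=\big\{|\zeta|^2\le300m,\ \ \langle\zeta,f\rangle\ge mv/144\big\}.$$

**A good converter makes $\mathcal A$ likely.** We have $\mathbb E|f|^2=p\|H\|_F^2\ge R/36$ and $\operatorname{Var}|f|^2\le3p\|H^\top H\|_F^2\le3R$. So with probability at least $0.89$, the vector $f$ is realized by some $\theta\in K$ and satisfies $|f|^2\ge R/72$.

Fix such an $f$, and note that $|f_j|\le1$. For a real target sample,
$$\mathbb E|\zeta|^2\le2m+m^2|f|^2/D^2\le3m.$$
Also, $\langle\zeta,f\rangle$ has mean $\mu=m|f|^2/D\ge mv/72\ge C_1/72$ and variance at most $2\mu$. By the Markov and Chebyshev inequalities, $\mathcal A$ has probability at least $0.98$. Averaging over $a$, a converter with error at most $1/4$ must satisfy

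$$\Pr(\mathcal A)\ge0.89\cdot0.73>0.6 . \tag{B.1}$$

**Every converter makes $\mathcal A$ unlikely.** Let $s=\beta\alpha$ and $w=sa+N(0,I)$. The source labels $\beta Ha+N(0,I)$ can be generated from $w$ as $Hw/\alpha+N(0,I-HH^\top/\alpha^2)$. We may therefore take $\zeta$ to be independent of $a$ given $w$.

Let $a_i'=a_i\mathbf 1\{|sw_i|\le1\}$. For small $c_1$,

$$\Pr(a'\ne a)\le2k\exp\big(-(1/\beta-1)^2/2\big)\le0.01 .$$

Given $w$, the entries of $a$ are independent, and

$$\Pr(a_i=\pm1\mid w)=\frac{(p/2)\,e^{\pm sw_i}}{(1-p)e^{s^2/2}+p\cosh(sw_i)} .$$

The denominator is at least one. Hence $\bar a_i=\mathbb E[a'_i\mid w]$ satisfies $|\bar a_i|\le2ps|w_i|$, and $\operatorname{Var}(a_i'\mid w)\le2p$. We split $Ha'$ into its fluctuation and its conditional mean.

For the fluctuation,

$$\mathbb E\big[\langle\zeta,H(a'-\bar a)\rangle^2;\ |\zeta|^2\le300m\big]\le600\,mv. \tag{B.2}$$

For the mean $\bar f=H\bar a$, the variables $\bar a_i$ are independent, symmetric and sub-Gaussian at scale $Cps$. The rows of $H$ have length at most $\alpha$. So $\mathbb E\exp(\bar f_j^2/\tau^2)\le2$ with $\tau=Cps\alpha=C\beta v$. Let $Y$ be the sum of the $m$ largest values of $\bar f_j^2$. By convexity,
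$$\exp\big(Y/(m\tau^2)\big)\le\frac1m\sum_{j\le D}\exp(\bar f_j^2/\tau^2).$$
Since $D/m\le k$, Jensen's inequality gives $\mathbb EY\le m\tau^2\log(2k)$. As $\zeta$ has at most $m$ nonzero entries,

$$\mathbb E\big[\langle\zeta,\bar f\rangle^2;\ |\zeta|^2\le300m\big]\le300m\,\mathbb EY\le Cc_1(mv)^2. \tag{B.3}$$

On $\mathcal A\cap\{a'=a\}$, one of the inner products in (B.2) and (B.3) is at least $mv/288$. Since $mv\ge C_1$, Markov's inequality bounds each possibility by $0.01$ when $C_1$ is large and $c_1$ is small. Thus $\Pr(\mathcal A)\le0.03$, contradicting (B.1). ∎

## Appendix C: Proof of Theorem 4.4

**Lemma C.1.** *For some $N$ there are $f_1,\dots,f_N\in K$ and $x_1,\dots,x_N\in K^\circ$ such that the $N$ singular values of the matrix $M_{ji}=\langle f_i,x_j\rangle$ have mean $\bar\sigma\ge\gamma(V)/2$.*

*Proof.* Take finite symmetric subsets of $K$ and $K^\circ$ whose convex hulls contain $0.9K$ and $0.9K^\circ$. Let $M_0$ be their matrix of pairings. Its factorization norm $\gamma_2(M_0)$ is the least $t$ such that $\langle f,x\rangle=\langle u_f,v_x\rangle$ for Euclidean vectors with $|u_f|\le t$ and $|v_x|\le1$.

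Project each $u_f$ onto the span of the $v_x$. Every linear relation among the $f$ then holds among the $u_f$, so $f\mapsto u_f$ extends to a linear map. This map satisfies $0.9\|f\|\le|u_f|\le t\|f\|/0.9$. Hence $\gamma_2(M_0)\ge0.81\gamma(V)$.

By semidefinite duality [17], $\gamma_2(M_0)$ is the maximum trace norm of $\operatorname{diag}(\sqrt\mu)\,M_0\operatorname{diag}(\sqrt\nu)$ over probability vectors $\mu,\nu$. Approximate the maximizers by rational vectors with common denominator $N$. Repeat each row and column according to its numerator. The resulting matrix $M$ has trace norm $N$ times that of the weighted matrix. ∎

These singular values may be very uneven, so Lemma 4.3 does not yet apply. We use extra blocks to even them out.

**Flatten the spectrum.** Write $M=U_1\operatorname{diag}(\sigma)U_2^\top$, and take an integer $t\ge\max(2,\sigma_{\max}/\bar\sigma)$. Let $P$ be the diagonal projection onto the tuples $\mathbf l\in[N]^{t-1}$ with $\sum_s\sigma_{l_s}\le2\bar\sigma t$. Define the contraction

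$$B=U_1^{\otimes(t-1)}P\,\big(U_2^{\otimes(t-1)}\big)^\top .$$

For $\mathbf i,\mathbf j\in[N]^t$, let $\mathbf i_{-s}$ denote $\mathbf i$ with entry $s$ removed. Define hypotheses and inputs with blocks indexed by $(s,\mathbf l)\in[t]\times[N]^{t-1}$:

$$\tilde f_{\mathbf i}(s,\mathbf l)=t^{-1/2}B_{\mathbf l,\mathbf i_{-s}}\,f_{i_s},\qquad \tilde x_{\mathbf j}(s,\mathbf l)=t^{-1/2}\,\mathbf 1\{\mathbf l=\mathbf j_{-s}\}\,x_{j_s}.$$

The columns of $B$ have length at most one, so these vectors lie in the unit balls of the augmented space and its dual. Their matrix of pairings is

$$\tilde M_{\mathbf j\mathbf i}=\frac1t\sum_sB_{\mathbf j_{-s},\mathbf i_{-s}}M_{j_si_s}.$$

Every summand is diagonalized by the pair $U_1^{\otimes t},U_2^{\otimes t}$. The singular values of $\tilde M$ are therefore

$$\tilde\sigma_{\mathbf l}=\frac1t\sum_s\sigma_{l_s}\mathbf 1\Big\{\sum_{s'\ne s}\sigma_{l_{s'}}\le2\bar\sigma t\Big\},\qquad\mathbf l\in[N]^t .$$

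If any indicator equals one, then $\sum_s\sigma_{l_s}\le3\bar\sigma t$. Hence $\|\tilde M\|_{\rm op}\le3\bar\sigma$. For uniform $\mathbf l$, each indicator is independent of its own $\sigma_{l_s}$, and it equals one with probability at least $1/2$ by Markov's inequality. So the mean singular value is at least $\bar\sigma/2$, and $\|\tilde M\|_F^2\ge N^t(3\bar\sigma)^2/36$.

**Take disjoint copies.** Let $k=\lfloor9\bar\sigma^2/20\rfloor$. By Theorem 4.1 we may assume $k\ge1$. Place $k$ copies of this system on disjoint sets of blocks, giving $D=kN^t$ hypotheses and inputs.

Let $a$ be $k$-sparse, and let $\theta$ be the combination of these hypotheses with coefficients $a/(3\bar\sigma)$. The number of nonzero coefficients in each copy has mean one and second moment at most two. Thus

$$\mathbb E\|\theta\|^2\le\frac{2k}{9\bar\sigma^2}\le0.1 ,$$

and $\|\theta\|\le1$ with probability at least $0.9$. Lemma 4.3 applies with $H=I_k\otimes\tilde M/(3\bar\sigma)$ and $\alpha=1$. The price of this augmented space is at least $ck/\log(2+k)\ge c\gamma(V)^2/\log(2\gamma(V))$. ∎

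## Appendix D: Proof of Theorem 4.5

We use the inequalities of Kahane, Dudley and Sudakov–Fernique [20], and the following two results.

* **Restricted invertibility [18].** If $\sum_{i\le N}v_iv_i^\top=I_n$, there is a set of $\lfloor n/4\rfloor$ indices such that $|\sum_ia_iv_i|^2\ge\frac n{4N}|a|^2$ for every $a$ supported on that set.
* **Entropy and shattering [19].** Consider a class of functions bounded by one, with fat-shattering dimension $\operatorname{fat}(t)$ at margin $t$. For every probability measure and $0<t<1$, its $L^2$ covering number at radius $t$ is at most $(2/t)^{C\operatorname{fat}(ct)}$.

Write $\gamma=\gamma(V)$ and $\Gamma=\Gamma(V)$. By Theorem 4.1 we may assume $\gamma\ge8\ell$.

**Extract independent hypotheses.** Take $M$ from Lemma C.1, with singular values in decreasing order. Its rank is at most $d$, so some $n\le d$ has $n\sigma_n\ge N\gamma/(2\ell)$. Since $\sigma_n\le N$, we have $n\ge4$.

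Apply restricted invertibility to the rows of the $N\times n$ matrix of top right singular vectors. Keep $D$ of the selected indices, where $D\ge n/16$ is a power of two. For every $a$ supported on them,

$$\frac{|Ma|}{\sqrt N}\ge\frac{\sigma_n\sqrt n}{2N}|a|\ge\delta|a|,\qquad\text{where }\delta=\frac{\gamma}{16\ell\sqrt D}. \tag{D.1}$$

In particular, these $D$ hypotheses are linearly independent. For $\xi\in\mathbb R^D$ define

$$\|\xi\|_\star=\sup\Big\{\langle\xi,a\rangle:\Big\|\sum_ia_if_i\Big\|\le1\Big\},$$

and let $\omega=\mathbb E\|g\|_\star$ for a standard Gaussian vector $g$. We show that small and large values of $\omega$ both force a high price.

**Small $\omega$.** Multiply the columns of a $D\times D$ Hadamard matrix by independent random signs. Each row is then a uniform sign vector $\xi$. Kahane's inequality and the comparison of signs with Gaussians give $(\mathbb E\|\xi\|_\star^q)^{1/q}\le C\sqrt q\,\omega$. Taking $q=\ell$ shows that, for some choice of signs, the largest row norm $\omega'$ is at most $C\sqrt\ell\,\omega$. Also $\omega'\ge1$, since each $f_i\in K$.

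By the Hahn–Banach theorem, each row divided by $\omega'$ extends to an element of $K^\circ$. Let $a$ be $k$-sparse with $k=\sqrt D/(10\omega')$, and put $\theta=(\omega'/\sqrt D)\sum_ia_if_i$. Then $\mathbb E\|\theta\|\le0.1$, and the pairings of $\theta$ with these inputs are $Ha$ for an orthogonal matrix $H$. Lemma 4.3 gives $\Gamma\ge ck/\ell$, that is,

$$\sqrt D/\omega\le C\ell^{3/2}\,\Gamma. \tag{D.2}$$

**Large $\omega$.** Regard $K$ as a class of functions on $x_1,\dots,x_N$, and suppose it shatters $D'$ of them with margin $t$. Taking half-differences of the hypotheses for opposite sign patterns, we may assume that all witness levels are zero. The image of $K$ in $\mathbb R^{D'}$ is compact and convex, with support function at least $t\|\cdot\|_1$. It therefore contains $[-t,t]^{D'}$. In particular, $D'\le d$ and $t\le1$.

Lemma 4.3 with $H=tI$ and $k=D'$ now gives

$$\operatorname{fat}(t)\le\min\big(d,\ C\ell\,\Gamma/t^2\big).$$

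By (D.1) and the Sudakov–Fernique inequality, and then by Dudley's inequality and [19],

$$\delta\omega\le\mathbb E\sup_{\theta\in K}\frac1{\sqrt N}\sum_jg_j\langle\theta,x_j\rangle\le C\int_0^1\sqrt{\operatorname{fat}(ct)\log(2/t)}\,dt .$$

The range $t\le1/d$ contributes at most $C$, and the r
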